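# Size and Sampling Time of Conditional Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a conditional restricted Boltzmann machine is usually measured by its equilibrium distribution, although the network is used by running a Gibbs sampler for a limited time. We show that the sampler is much more expressive than the equilibrium, and we determine by how much. Consider the conditional distributions on $n$ output bits with at most $s$ nonzero entries, where $\log s\ll n\le s$. At equilibrium they require $s$ hidden units, up to a logarithmic factor. To generate them in $T$ Gibbs sweeps, from all but a fraction $\delta$ of the initial states, the necessary and sufficient number of hidden units is
$$\frac sT+\frac{s\log(1/\delta)}{n}+n,$$
up to a factor $O(\log^2 s)$. Over a wide range of sampling times the answer is $\Theta(s/T+n)$. The construction uses the ordinary sampler and no auxiliary visible units. In particular, for a suitable number of outputs, all deterministic policies on $k$ input bits can be executed with $O(k2^{k/2})$ hidden units, whereas representing them at equilibrium takes $\Omega(2^k/k)$.

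## 1 Introduction

A restricted Boltzmann machine (RBM) is a stochastic network with symmetric connections between a visible and a hidden layer (Smolensky, 1986). Clamping some visible units as inputs gives a conditional RBM (CRBM), which can serve as a structured predictor or as the policy of an agent (Mnih et al., 2011; Montúfar et al., 2014). A basic question about these networks is how many hidden units they need. For RBMs it has been studied by Le Roux and Bengio (2008), Montúfar and Ay (2011), and Montúfar and Rauh (2017), among others.

Montúfar, Ay, and Ghazi-Zahedi (2015) developed the corresponding theory for CRBMs. Motivated by control problems, they singled out the conditional distributions with a bounded number $s$ of nonzero entries. They showed that $s-1$ hidden units suffice and asked whether so many are needed. For deterministic policies on $k$ input bits, where $s=2^k$, they gave a lower bound of at most $2^{k/2}$.

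These results concern the equilibrium distribution. An agent or a generative model outputs something else: the state of a Gibbs sampler after finitely many sweeps. Experiments show that short runs from random initial states can produce good samples even when the equilibrium is a poor model of the data (Nijkamp et al., 2019; Decelle et al., 2021). Agoritsas et al. (2023) explain how training matches moments in this regime. To our knowledge, it has remained open whether a sampler that stays out of equilibrium can produce these targets with fewer hidden units.

We consider the following questions:

1. How many hidden units are needed at equilibrium?
2. How many are needed to generate the same targets in $T$ sweeps?
3. How does the answer depend on the set of initial states from which the sampler must succeed?

We answer all three up to logarithmic factors, and the second up to a constant factor over a wide range of $T$. At equilibrium, a hidden unit can account for only $O(\log s)$ support points. Out of equilibrium it can account for order $T$ of them, and no more.

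Several ingredients have precedents. Reading many digits from one weight is the bit extraction technique of Bartlett et al. (1998), used for memorization by Vardi et al. (2022). The capacity of iterated threshold units has been studied by Koiran and Sontag (1998), Joshi et al. (2025), and Doron-Arad et al. (2026). Orponen (1996) showed that symmetric networks can simulate asymmetric ones, using a clock and auxiliary units that start in a prescribed state. A CRBM sampler has neither auxiliary memory nor a prescribed start. Its only memory between sweeps is the output layer, which begins as noise and must end as the sample. Most of our construction deals with this constraint.

Section 2 fixes the definitions. Section 3 treats the equilibrium (Theorem 5). Section 4 states the main result (Theorem 6) and its consequences for special classes of distributions. Section 5 discusses its scope. The proofs are in the appendices.

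## 2 Definitions

Logarithms are to base two, $\sigma(a)=1/(1+e^{-a})$, and $\|\cdot\|$ is the total variation distance. The symbols $c_0$ and $C_0$ denote a sufficiently small and a sufficiently large positive absolute constant. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

**Definition 1.** A CRBM with $k\ge0$ inputs, $n$ outputs, and $m$ hidden units has parameters $\theta=(V,W,b,c)$. Its *equilibrium distribution* is
$$p_\theta(y|x)\propto\sum_{z\in\{0,1\}^m}\exp\big(z^\top Vx+z^\top Wy+b^\top y+c^\top z\big),\qquad x\in\{0,1\}^k,\ y\in\{0,1\}^n.$$
The set of these conditional distributions is $\operatorname{RBM}^k_{n,m}$.

A *sweep* from $(x,y)$ first draws independent bits $z_j$ with means $\sigma((Vx+Wy+c)_j)$. It then draws independent bits $y'_i$ with means $\sigma((W^\top z+b)_i)$. We write $K_{\theta,x}(y,y')$ for this Markov kernel. Its stationary distribution is $p_\theta(\cdot|x)$.

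**Definition 2** (Montúfar et al., 2015)**.** The set $C_{k,n}(d)$ consists of the conditional distributions with at most $2^k+d$ nonzero entries. Throughout, we put
$$s=2^k+d$$
and assume $s\ge2$.

For $d=0$ these are the deterministic policies. For $k=0$ they are the probability distributions on at most $s$ points, such as the empirical distributions of data sets of size $s$.

**Definition 3.** A CRBM *generates* $p$ in $T$ sweeps, with error $\varepsilon$ and exceptional fraction $\delta$, if for each input $x$ there is a set $G_x$ of at least $(1-\delta)2^n$ output states such that
$$\|K^T_{\theta,x}(y^0,\cdot)-p(\cdot|x)\|\le\varepsilon\qquad\text{for all }y^0\in G_x.$$
We denote by $m^*(T,\delta,\varepsilon)$ the least number of hidden units with which every $p\in C_{k,n}(d)$ can be generated in this sense.

From a uniformly random initial state, such a sampler has error at most $\varepsilon+\delta$.

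## 3 Expressive Power at Equilibrium

We begin with the known upper bound.

**Proposition 4** (Montúfar et al., 2015, Proposition 18)**.** *If $m\ge s-1$, the closure of $\operatorname{RBM}^k_{n,m}$ contains $C_{k,n}(d)$.*

Each hidden unit has $n+k+1$ parameters, so counting dimensions leaves room for an improvement by a factor of about $n$. At equilibrium this improvement is impossible, even if a constant error is allowed.

**Theorem 5.** *Let $n\ge C_0\log s$. Suppose that for every $p\in C_{k,n}(d)$ there is $p_\theta\in\operatorname{RBM}^k_{n,m}$ with $\|p_\theta(\cdot|x)-p(\cdot|x)\|\le1/4$ for all $x$. Then*
$$m+1\ge c_0\,\frac{s}{\log s}.$$

Thus Proposition 4 is optimal up to a factor $O(\log s)$. This is the benchmark against which we measure the sampler.

## 4 Expressive Power of the Gibbs Sampler

### 4.1 The Trade-off Between Size and Time

The following is our main result.

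**Theorem 6.** *Let $n\le s$, $T\ge C_0$, and $0<\varepsilon\le1/4$. Let $\delta=2^{-\lambda}$, where $\lambda$ is an integer with $\log s\le\lambda\le n/C_0$. Then*
$$c_0\left(\frac{s}{T+\log^2s}+\frac{s\lambda}{n\log s}+n\right)\le m^*(T,\delta,\varepsilon)\le C_0\left(\frac sT+\frac{s\log s}{T^2}+\frac{s\lambda\log s}{n}+n\right).$$

The bounds do not depend on $\varepsilon$. The upper bound gives arbitrarily good approximations, and the lower bound already holds for error $1/4$. Each is within a factor $O(\log^2s)$ of $s/T+s\lambda/n+n$. When the middle term is not dominant, they agree up to a constant:

**Corollary 7.** *Under the assumptions of Theorem 6, if $\log^2s\le T\le n/(\lambda\log s)$, then*
$$m^*(T,\delta,\varepsilon)=\Theta\left(\frac sT+n\right).$$

The middle term connects the sampler to the equilibrium. No amount of sampling time reduces it. When $\lambda$ is of order $n$, it is already of the size found in Theorem 5. The saving therefore depends on giving up some initial states, but a very small fraction is enough.

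In the construction, hidden units store the support points in the digits of their weights, and the sampler extracts these digits by binary search. Three obstacles have to be overcome.

- **The weights are symmetric.** A hidden unit that reads an output also pushes on it. We protect the outputs with hidden units that freeze them very strongly and are switched by very weak weights.
- **There is no spare memory.** One part of the output serves as the address for retrieving another, and then the roles are exchanged. The few outputs used as scratch space are reconstructed from the others in the last sweep.
- **A random initial state can look like a finished sample.** We cover the support by a few halfspaces of small volume, which lets the network tell the two apart.

### 4.2 Special Classes of Distributions

Taking $d=0$ and $\lambda=k$ gives the following.

**Corollary 8.** *Let $k$ be sufficiently large, $n\le2^k$, and $k^2\le T\le n/k^2$. The number of hidden units needed to generate every deterministic policy arbitrarily well in $T$ sweeps, with exceptional fraction $2^{-k}$, is $\Theta(2^k/T+n)$. At equilibrium the number needed is $\Omega(2^k/k)$.*

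Polynomially many outputs and sweeps therefore save any prescribed polynomial factor. For $T=\lceil2^{k/2}/k\rceil$ and $n=k^2T$, the sampler needs $\Theta(k2^{k/2})$ hidden units, roughly the square root of the equilibrium size.

Taking $k=0$, $T=n$, and $\lambda=\lceil\log s\rceil$ gives a statement about ordinary RBMs.

**Corollary 9.** *Let $C_0\lceil\log s\rceil\le n\le\sqrt s$. An RBM with $O(s\log^2s)$ parameters can generate any distribution on $s$ points of $\{0,1\}^n$ arbitrarily well in $n$ sweeps, with exceptional fraction $1/s$. Approximating all these distributions at equilibrium takes $\Omega(sn/\log s)$ parameters.*

One might expect to do better by giving up the symmetry of the weights. Replace $W^\top$ in the second half of a sweep by an unrelated matrix. The result is a stochastic feedforward network whose outputs are fed back to its hidden layer.

**Corollary 10.** *In the range of Corollary 7, these more general networks also need $\Theta(s/T+n)$ hidden units.*

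For this task, then, the reversibility of the Gibbs sampler costs only a constant factor.

## 5 Conclusion

We have determined how the number of hidden units of a CRBM trades against sampling time and against the fraction of admissible initial states, for conditional distributions with restricted supports. The equilibrium distribution understates what the network can produce, and the difference in size can be nearly quadratic.

In our construction the sampler reaches a sample and then keeps it for any prescribed finite time. By Theorem 5, a sufficiently small network must nevertheless have the wrong equilibrium for some targets. It stores those targets in metastable states.

The results concern representation with unrestricted real weights, and say nothing about training. High precision is unavoidable: if $O(sn/T)$ weights are to distinguish $2^{\Omega(sn)}$ targets, they need $\Omega(T)$ bits each on average. We have not tried to minimize their magnitude.

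Two logarithmic gaps remain in Theorem 6. One is the factor $\log^2s$ in the middle term, and the other occurs for $T<\log^2s$. It would also be useful to know the trade-off when the precision of the weights is limited.

## Appendix A. Details on the Sufficient Number of Hidden Units

We write $v=(x,y)$ for a visible state. A *cylinder* is a set obtained by fixing some coordinates of $v$. A *halfspace* is a subset $\{h>0\}$ of the cube, where $h$ is affine. We can always choose $h$ with $|h|\ge1$ on the cube.

Cylinders and their complements are halfspaces. So is the intersection of a cylinder $\Gamma$ with a halfspace, because the Hamming distance $\operatorname{dist}(v,\Gamma)$ is affine in $v$.

### A.1 Programming the Sampler

**Definition 11.** A *rule* consists of a cylinder $\Gamma$, a halfspace $\{h>0\}$, and a pattern $u$ on a possibly empty set $U$ of outputs. Neither $\Gamma$ nor $h$ depends on $U$. The rule *writes* the coordinates in $U$, *holds* those fixed by $\Gamma$, and *reads* the other coordinates on which $h$ depends. It *fires* at the points of $\Gamma\cap\{h>0\}$. If no halfspace is mentioned, $h=1$.

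A *random rule* has, in place of the halfspace, an affine function $g$ not depending on $U$ and a reference pattern $u^0$ on $U$. It writes and holds as before, and does not count as reading any coordinate. It never fires outside $\Gamma$. If $v\in\Gamma$ and $y_U=u^0$, it fires independently with probability $\sigma(g(v))$. Elsewhere in $\Gamma$ its firing is unspecified.

A *lock* consists of an output $i$ and a halfspace, on which the lock is said to be *active*.

A *program* is a set of locks together with a list of rules, ordered by priority. One step updates all outputs simultaneously. An output with an active lock keeps its value. For any other output, take the firing rule of highest priority that writes, holds, or reads it.

- If this rule writes it, the output takes the written value.
- If this rule holds it, the output keeps its value.
- If this rule reads it, or if there is no such rule, the new value is unspecified.

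**Lemma 12.** *Consider a program with $R$ rules and $R'$ locks, a number $T$, and $\eta>0$. There is a CRBM with $R+2R'$ hidden units whose first $T$ sweeps, from any state, can be coupled to agree with an execution of the program with probability at least $1-\eta$.*

**Proof.** Set $b=0$, number the rules $1,\dots,R$ by increasing priority, and let $\alpha$ be large. For an ordinary rule $r$, use a hidden unit with total input
$$\alpha^{2r+1}\big(h(v)-N_r\operatorname{dist}(v,\Gamma)\big)+\alpha^{2r}\sum_{i\in U}(2u_i-1)y_i.$$
Here $N_r$ exceeds $1+\max|h|$ and the absolute values of all coefficients of $h$. For a random rule $r$, use
$$g(v)-\alpha^{2r+1}\operatorname{dist}(v,\Gamma)+\alpha^{2r}\sum_{i\in U}(2u_i-1)(y_i-u^0_i).$$
For a lock $(i,\{h>0\})$, use two hidden units with inputs
$$\alpha h(v)-\alpha^{2R+2}|y_i-\beta|,\qquad\beta\in\{0,1\}.$$
These functions are affine on the cube, so they define $V$, $W$, and $c$.

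Let $\alpha\to\infty$. With probability tending to one, the unit of an ordinary rule is on exactly when the rule fires. The unit of a random rule is off outside $\Gamma$, and has the prescribed probability of being on in the reference states. A lock unit is on exactly when its lock is active and $y_i=\beta$.

Given these hidden states, the input $\sum_jW_{ji}z_j$ of output $i$ is a polynomial in $\alpha$. If a lock on $i$ is active, its leading term has degree $2R+2$ and sign $2y_i-1$.

Otherwise, the locks and the functions $g$ contribute only $O(\alpha)$. Let $r$ be the highest firing rule that involves $i$. If it writes $i$, the leading term is $(2u_i-1)\alpha^{2r}$. If it holds $i$, the leading term has degree $2r+1$ and sign $2y_i-1$. Thus every specified update occurs with probability tending to one.

Resolve the unspecified choices as the sampler does. There are finitely many states and sweeps, so a sufficiently large $\alpha$ gives the claim. $\square$

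### A.2 Two Properties of Sparse Sets

A *decision list* is a sequence of pairs $(\Gamma,g)$, with $\Gamma$ a cylinder and $g$ affine, whose last cylinder is the whole cube. To evaluate it at $v$, take the first pair with $v\in\Gamma$ and return $1$ if $g(v)>1/2$, and $0$ otherwise.

The next lemma finds outputs that can be reconstructed cheaply from the others. These will be our scratch space.

**Lemma 13.** *Let $S\subseteq\{0,1\}^{k+n}$ have at most $s$ points, let $n\le s$, and let $1\le\kappa\le n/2$. There are a set $Q$ of $\kappa$ outputs and, for each $i\in Q$, a decision list not depending on $Q$, with the following properties. The lists have total length $O(\kappa s\log s/n)$. For all but $O(\kappa s\log s/n)$ points of $S$, they return the correct values $y_i$, $i\in Q$.*

**Proof.** We first build a binary tree that does not depend on $Q$. Its nodes are pairs $(\Gamma,J)$, with $\Gamma$ a cylinder and $J\subseteq S\cap\Gamma$. The root consists of the whole cube and $S$.

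If $|J|\ge2$, fix further coordinates one at a time, always keeping at least half of the remaining points of $J$. Stop at the first cylinder $\Gamma'\subseteq\Gamma$ that contains at most $2|J|/3$ of them. It contains at least $|J|/3$. The first child is $(\Gamma',J\cap\Gamma')$ and the second is $(\Gamma,J\setminus\Gamma')$. The internal nodes occupy at most $2\log s$ levels, and the sets $J$ on each level are disjoint.

Now choose $Q$ uniformly at random. For $i\in Q$, call a node *$i$-bad* if, on $J$, the coordinate $y_i$ is not an affine function of the coordinates outside $Q$. Leaves are never bad.

Take $i$ uniformly in $Q$ and condition on $Q\setminus\{i\}$. Then $i$ is uniform among $n-\kappa+1\ge n/2$ outputs. Viewed as vectors in $\mathbb R^J$, these outputs are spanned by at most $|J|$ of them. The node can be $i$-bad only if $i$ belongs to this spanning set, which has probability at most $2|J|/n$. Hence the expected number of pairs consisting of an $i\in Q$ and an $i$-bad node is at most $4\kappa s\log s/n$.

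Let $\Gamma^Q$ denote $\Gamma$ with its constraints on $Q$ removed. Call $v\in S$ *misrouted* if, at some node where its path takes the second child, $v$ lies in $(\Gamma')^Q$. At each such node $v$ violates some constraint of $\Gamma'$, and the corresponding coordinate lies in $Q$ with probability at most $\kappa/n$. The expected number of misrouted points is therefore at most $2\kappa s\log s/n$.

Fix $Q$ for which the two counts add up to at most $6\kappa s\log s/n$. For each $i\in Q$, cut every path at its first node that is not $i$-bad. List the resulting nodes in depth-first order, first children first. For each, record $\Gamma^Q$ and an affine function of the coordinates outside $Q$ that equals $y_i$ on $J$. The last cylinder is the whole cube. The length of the list is at most one more than the number of $i$-bad nodes.

Suppose $v$ is not misrouted. Every entry preceding its own descends from a first child that its path passed over. The cylinder of that entry lies in the corresponding $(\Gamma')^Q$, so it excludes $v$. Thus the list uses the entry of $v$ and returns $y_i$. $\square$

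**Lemma 14.** *Let $2\le s\le2^\lambda$ and $n'\ge24\lambda$. Any set of at most $s$ points of $\{0,1\}^{n'}$ is covered by $O(s\lambda/n'+\log n')$ halfspaces whose union contains at most a fraction $2^{-\lambda-1}$ of the cube.*

**Proof.** Use coordinates in $\{-1,1\}$. Take any $r\le r_0:=\lfloor n'/(24\lambda)\rfloor$ of the points, and let $u$ be a uniformly random unit vector in their span. For each of these points $w$, the symmetric random variable $X=\langle u,w\rangle$ satisfies $\mathbb EX^2\ge n'/r$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\Big(X\ge\tfrac12\sqrt{n'/r}\Big)\ge\tfrac3{32}.$$
Hence some halfspace $\{w:\langle u,w\rangle\ge\frac12\sqrt{n'/r}\}$ contains at least $3r/32$ of the points. By Hoeffding's inequality, its uniform measure is at most $e^{-n'/(8r)}\le2^{-2\lambda-1}$.

Remove the covered points and repeat, always taking $r$ as large as possible. This ends after $O(s/r_0+\log n')$ rounds. It also takes at most $s\le2^\lambda$ rounds, which gives the bound on the measure. $\square$

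### A.3 Proof of the Upper Bound in Theorem 6

Fix $p\in C_{k,n}(d)$. Let $S=\{(x,y):p(y|x)>0\}$ and $\ell=\lceil\log s\rceil\le\lambda$. We give a program that reaches a sample from $p(\cdot|x)$ within $T$ steps and then stays there. We may assume $T\le n$, since the program for $T=n$ has size $O(s\lambda\ell/n+n)$ and also serves for larger $T$.

**Layout of the outputs.** Let $q$ be the largest integer with $16\cdot2^q+3\le T$, and put $L=2^{q-1}-1\ge T/100$. We divide the outputs into three groups.

- The *flags* form three sets $F_1,F_2,F_3$, of sizes $\lambda+2$, $\lambda+2$, and $\ell+1$. Their union is $F$.
- The *scratch space* $Q$ consists of a clock of $q+4$ bits, a label register of $\ell+2$ bits, one copy bit for each flag, one repair bit, and $\lceil(\lceil n/L\rceil+|F|+1)/L\rceil$ buffer bits.
- The *data* form two sets $A$ and $B$. The size $t$ of $B$ is the power of two in $(n/8,n/4]$, and $A$ contains all remaining outputs. We split $A=A_1\cup A_2$ with $|A_2|=\lceil n/L\rceil$.

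We have $|Q|=O(\lambda+n/T^2)$. For large $C_0$, it follows that $|Q|+|F|\le n/4$, and so $|A|\ge n/2\ge2t$. Choose $Q$ by Lemma 13 and the other sets arbitrarily.

Each of $F_1$, $F_2$, $F_3$, and the label register has more than $\log s$ bits, so on each there is a pattern taken by no point of $S$. Exchanging the values $0$ and $1$ of an output turns a CRBM sampler into another one of the same size. We may therefore assume:
$$\text{no point of }S\text{ vanishes on }F_1,\text{ on }F_2,\text{ on }F_3,\text{ or on the label register.}\tag{1}$$

Apply Lemma 14 to the projection of $S$ onto $A\cup B$. Call a state *recognized* if it lies in one of the resulting halfspaces. Call an initial state *good* if it is not recognized and is nonzero on both $F_1$ and $F_2$. The fraction of states that are not good is at most $2^{-\lambda-1}+2\cdot2^{-\lambda-2}=\delta$.

**Labels.** Any distribution on at most $N$ points is the uniform mixture of $N$ distributions on at most two points each (Walker, 1977). Let $N_x$ be the least power of two that is at least the support size of $p(\cdot|x)$. Since $\sum_xN_x\le2^{\ell+1}$, there are disjoint cylinders $E_x\subseteq\{0,1\}^{\ell+1}$ of sizes $N_x$.

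We can thus sample from $p(\cdot|x)$ as follows. Draw $e$ uniformly from $E_x$. Draw a bit $\beta$ whose mean depends only on $e$. Return a vector $y(a)$ determined by the *label* $a=(e,\beta)$. For unused labels, choose $y(a)$ arbitrarily.

The first $\log t$ bits of a label are its *position*, which we identify with an element of $B$. The remaining bits specify its *block*. There are $O(s/n)$ blocks, each with $t$ labels.

For each block, form the $t\times t$ matrix with rows $y(a)_B$, ordered by position. Choose new diagonal entries in $\{0,1\}$, one after another, so that every leading principal minor is nonzero. This is possible because each minor is affine in its last diagonal entry, with the preceding minor as slope. Call the new rows $\phi(a)$. They are linearly independent within each block, and $\phi(a)$ differs from $y(a)_B$ at most at the position of $a$.

**The clock.** Call a state *running* if it vanishes on $F_1\cup F_2$. Let $\chi_0,\dots,\chi_{\rm last}$ be the reflected Gray code on the clock bits. Consecutive codewords differ in one bit. The four leading bits divide the code into sixteen *phases*, each a cylinder consisting of $2^q$ consecutive codewords. *Time $\tau$* of a phase is the step that starts from its $\tau$-th codeword, counting from zero.

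For each pair $\chi_j,\chi_{j+1}$, introduce a *clock rule*. Its cylinder consists of the running states whose clock equals one of the two codewords. It writes the bit in which they differ, giving it its value in $\chi_{j+1}$. Priority increases with $j$. At $\chi_j$ only rules $j-1$ and $j$ can fire, so the clock advances in each step and stops at $\chi_{\rm last}$.

**The locks.** We call $A\cup B\cup F_3\cup Q$, without the clock, the *memory*. In each phase, each memory bit will be declared *open* either at all times or at no more than two times. We use the following locks.

- (L1) A flag in $F_1\cup F_2$ with value $0$ is locked, unless the state is running, the clock is $\chi_{\rm last}$, and the copy bit of that flag is $1$.
- (L2) Every flag in $F_2$ is locked when $y_{F_1}\ne0$.
- (L3) Every bit in $A\cup B\cup F_3$ is locked when the state is not running.
- (L4) In running states, every memory bit is locked when it is not open.

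The first three conditions are halfspaces. For (L4), note that a line contains at most two vertices of a cube. Any set of at most two clock states is therefore the zero set of an affine function, and its complement is a union of two halfspaces. Two locks per bit and phase suffice. Altogether there are $O(n)$ locks.

**Table look-up.** The rules that compute the sample are called *work rules*. Their cylinders contain only running states. The lowest among them are two rules for each memory bit that hold it at $0$ and at $1$, respectively. Every other work rule is restricted to one phase or to one time.

Suppose the label register contains $a$, and a set $X$ of memory bits contains an *address* determined by $a$. Assume that the addresses within each block are linearly independent. We show how to write, in one phase, an arbitrary word depending on $a$ onto a target set that is currently zero.

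Split the target into registers of at most $L$ bits. Give each register its own buffer bit, outside the target, the address, and the label. Consider a register with bits $y_{i_1},y_{i_2},\dots$ and desired contents $w_1(a),w_2(a),\dots$. For each block, choose a linear function $g$ whose value at the address of $a$ is
$$\sum_j2^{-j}w_j(a)+2^{-L-1}.$$
Throughout the phase, a default rule writes $0$ on the buffer. Above it, for each block, a *comparison rule* writes $1$ on the buffer if the label lies in that block and
$$g(y_X)>\sum_j2^{-j}y_{i_j}.$$
Above all comparison rules, place rules that write $1$ on $i_j$ at time $2j-2$ and copy the buffer to $i_j$ at time $2j$. The bit $i_j$ is open at these two times. The buffers are open throughout, and no other bit is open.

By induction on $j$, at the start of time $2j-1$ the register contains $(w_1,\dots,w_{j-1},1,0,\dots,0)$. The comparison then succeeds exactly when $w_j=1$, and time $2j$ stores the result. Since $2L<2^q$, the look-up finishes within the phase.

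A look-up uses $O(s/n)\cdot O(n/L)=O(s/T)$ comparison rules and $O(n)$ other rules.

**The phases.** The work rules perform the following operations. Each operation other than a look-up takes place at time $0$ of its phase, and its targets are open only then.

1. Clear the memory.
2. On the first $t$ bits of $A$, write a unit vector encoding the first $\min\{k,\log t\}$ input bits.
3. Draw $e$ into the label register.
4. On the first $t$ bits of $A$, write the unit vector encoding the position of $e$.
5. Draw $\beta$. The label register now contains $a$.
6. Look up $\phi(a)$ onto $B$. The address is the unit vector, and the buffers are other bits of $A$.
7. Clear $A$.
8. Look up $y(a)_{A_1}$ onto $A_1$. The address is $\phi(a)$, and the buffers are in $A_2$.
9. Clear $A_2$.
10. With address $\phi(a)$ and the buffers in $Q$, look up $y(a)_{A_2}$ onto $A_2$, the values $y(a)_F$ onto the copy bits, and the entry of $y(a)_B$ at the position of $a$ onto the repair bit.
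11. Copy the repair bit to the bit of $B$ at the position of $a$.
12. Write $F_3$ from its copy bits. Clear the label register, the repair bit, and the buffers in $Q$.

The last four phases are idle. Apart from the look-ups and the two draws, each phase needs $O(n)$ rules, all with cylinder conditions.

In phase 3 the bits of $e$ are independent given $x$, with means in $\{0,\frac12,1\}$. Use one random rule for each bit of $e$ and each value of the input bits not encoded in phase 2. The rule writes $1$ and has reference value $0$. Its function $g$ is linear in the unit vector, so its probability can be prescribed separately for every input. Phase 5 is the same, with $e$ in place of $x$.

These two phases use $O(s\ell/n)$ rules. Probabilities $0$ and $1$ are approximated by large finite values of $|g|$, with total error at most $\varepsilon/2$.

**The remaining rules.** The *completion rules* restore $Q$. An entry $(\Gamma,g)$ of the decision list for $i\in Q$ gives two rules. The lower writes $0$ on $i$ in $\Gamma$, and the higher writes $1$ in $\Gamma\cap\{g>1/2\}$. Earlier entries have higher priority.

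Group the points of $S$ into *fibers* according to their coordinates outside $Q$. Call a fiber *exceptional* if the lists err on one of its points. The lists are correct on at most one point of any fiber. Hence the other fibers are singletons, and the exceptional ones contain $O(|Q|s\ell/n)$ points in total.

Consider an exceptional fiber with points $v^1,\dots,v^r$ and conditional probabilities $p_1,\dots,p_r$. Above the list rules, add $r$ rules in increasing order of priority. Their common cylinder fixes all coordinates outside $Q$ to their values on the fiber. Rule $j$ writes $v^j_Q$ and fires with probability $p_j/(p_1+\dots+p_j)$, the first being an ordinary rule. The reference pattern has clock $\chi_{\rm last}$, copy bits equal to the flags of the fiber, and zeros elsewhere.

The highest of these rules to fire is rule $j$ with probability $p_j/(p_1+\dots+p_r)$. Above all of them, add for each $v^j$ a rule with cylinder $\{v^j\}$, which holds every bit.

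There are two *start-up rules*. The first always writes zeros on $F_1$. The second fires when $y_{F_1}=0$, and writes zeros on $F_2$ and $\chi_0$ on the clock.

The *recognition rules* write ones on $F_1\cup F_2$ whenever the state is recognized and $y_{F_3}\ne0$. There is one for each covering halfspace and each bit of $F_3$.

The priorities of the five groups are
$$\text{completion}<\text{start-up}<\text{work}<\text{clock}<\text{recognition}.$$

**Correctness.** Start in a good state. In the first step, (L2) and (L3) preserve $F_2$, $F_3$, $A$, and $B$. No work, clock, or recognition rule fires, so $F_1$ becomes zero. In the second step, $F_2$ becomes zero and the clock becomes $\chi_0$. The other bits of $Q$ may be arbitrary. The state is now running and is still not recognized.

Phase 1 clears the memory. From then until phase 12 we have $y_{F_3}=0$, so no recognition rule fires. Lock (L1) keeps the state running, and the clock rules advance the clock. Every memory bit is either locked or determined by a work rule. Hence the phases proceed as described.

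After phase 12, the state agrees with $y(a)$ on $A\cup B\cup F_3$. By (1) and the choice of the covering halfspaces, a recognition rule fires from now on. All bits that it involves remain locked until the clock reaches $\chi_{\rm last}$. At that time (L1) releases exactly the flags whose copy bits are $1$, and the recognition rule sets them.

The state now agrees with $y(a)$ outside $Q$. By (1), it is nonzero on $F_1$, so the work rules, the clock rules, and the second start-up rule no longer fire. The bits outside $Q$ never change again: the ones in $F_1$ are rewritten by a recognition rule, and all others are locked.

The bits of $Q$ are now governed by the completion rules alone. They show the reference pattern, and by (1) the state is not yet in $S$. If the fiber is not exceptional, the lists write $y(a)_Q$ in this and every later step. If it is exceptional, the random rules redraw a point of the fiber with the correct conditional probabilities, and the rule for that point then holds it.

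In both cases the output has distribution $p(\cdot|x)$, up to the error in the draws, and it stays fixed. The number of steps is $2+(16\cdot2^q-1)+2\le T$.

**Size.** The parts of the program have the following sizes.

| Part | Number |
|---|---|
| Locks, clock rules, start-up rules | $O(n)$ |
| Work rules | $O(s/T+s\ell/n+n)$ |
| Completion rules | $O(s\lambda\ell/n+s\ell/T^2)$ |
| Recognition rules | $O(\ell(s\lambda/n+\log n))=O(s\lambda\ell/n)$ |

Lemma 12 with $\eta=\varepsilon/2$ completes the proof. $\square$

## Appendix B. Details on the Necessary Number of Hidden Units

All lower bounds use the same random target. Put $\rho=\lfloor s/2^k\rfloor$ and $N=\rho2^k$, so that $s/2<N\le s$. Assign inputs $x_r$ to the *rows* $r=1,\dots,N$, with $\rho$ rows for each input. Let $Y_1,\dots,Y_N$ be independent uniform elements of $\{0,1\}^n$, and set
$$p(y|x)=\frac1\rho\,\big|\{r:x_r=x,\ Y_r=y\}\big|.\tag{2}$$
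Then $p\in C_{k,n}(d)$. For each value of $Y=(Y_r)$, we fix a network $\theta$ that approximates $p$ in the sense under consideration.

### B.1 The Role of the Sampling Time

A stochastic unit with input $a$ can be simulated by turning it on when $a+\xi>0$, where $\xi$ is an independent logistic variable. Consider $N$ runs of $T$ sweeps, with run $r$ receiving input $x_r$. Let $\omega$ collect their initial states and all their noise variables. The tuple $Z$ of final outputs is determined by $\theta$ and $\omega$.

**Lemma 15.** *Under the assumptions of Theorem 6, suppose that $m$ hidden units suffice to generate every element of $C_{k,n}(d)$. Then for some $\omega$, the tuple $Z$ takes at least $2^{Nn/3}$ values as $\theta$ varies.*

**Proof.** Draw $\omega$ independently of $Y$, with uniform initial states. Given $Y$, the runs are independent, and each has error at most $1/4+\delta\le1/3$.

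Couple the output of a run with a uniformly chosen row $r$ of its input, so that the output equals $Y_r$ with probability at least $2/3$. Let $\mu_r\le1/\rho$ be the probability of choosing $r$ and agreeing. Then $Y_r$ appears in $Z$ with probability at least
$$1-(1-\mu_r)^\rho\ge(1-1/e)\rho\mu_r.$$
Summing over the rows, the expected number that appear is at least $2N/5$.

Let $P_r$ be the unconditional probability that $Y_r$ appears in $Z$. Its conditional entropy satisfies $H(Y_r|Z)\le1+P_r\log N+(1-P_r)n$. Therefore
$$I(Y;Z)\ge\tfrac25N(n-\log N)-N\ge Nn/3.$$
Since $\omega$ is independent of $Y$, we also have $I(Y;Z)\le I(Y;Z|\omega)\le H(Z|\omega)$. The claim follows. $\square$

We next bound the number of possible values from above. Counting one sweep at a time, as in Koiran and Sontag (1998), would lose a logarithmic factor. Instead we let the runs advance at staggered times. This adapts the idea of asynchronous progress of Cole (1987) and the sampling argument for linear programs of Clarkson (1995).

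**Lemma 16.** *Consider $U$ linear threshold units with $D$ weights in total, including one bias each. They are used in $N$ runs of $T$ steps. In each step every unit is evaluated once, in a fixed order. Its arguments are fixed functions of the run, the step, and the earlier answers in that run. As the weights vary, the number of possible transcripts of all answers is at most*
$$2^{O(D(T+\log^2(NTU+1)))}.$$

**Proof.** Put $\Lambda=\lceil\log(NTU+1)\rceil$. Cut each run into $J=\lceil T/\Lambda\rceil$ *segments* of at most $\Lambda$ steps.

Fix a realizable transcript and a unit with $D_u$ weights. Each of its answers imposes a constraint $\pm\langle w,a\rangle\ge1$ on its weight vector $w$, where $a$ is the vector of arguments. These constraints are jointly feasible, as one sees by slightly shifting the true bias and rescaling.

For a set $\mathcal S$ of segments, let $w(\mathcal S)$ be the vector of least norm that satisfies their constraints. A segment *violates* a vector if one of its constraints fails there. By the optimality conditions and Carathéodory's theorem for cones, $w(\mathcal S)$ is already the solution of least norm for some $D_u$ or fewer of the constraints. Consequently:
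$$\text{at most }D_u\text{ segments }\gamma\in\mathcal S\text{ violate }w(\mathcal S\setminus\{\gamma\}).\tag{3}$$

Draw independent exponential variables $E_1,\dots,E_N$ of mean one, and reveal segment $j$ of run $r$ at time $j-E_r$. Call a segment a *surprise* for the unit if it violates the solution for the segments revealed before it.

For real $\tau$, let $\mathcal S_{r,j}(\tau)$ consist of the first $j-1$ segments of run $r$ and all segments of other runs revealed by time $\tau$. This set is independent of $E_r$. Let $\pi_{r,j}(\tau)$ be the probability that segment $(r,j)$ violates $w(\mathcal S_{r,j}(\tau))$. The expected number of surprises is $\int f(\tau)\,d\tau$, where
$$f(\tau)=\sum_r\sum_{j:\,j\ge\tau}\pi_{r,j}(\tau)\,e^{\tau-j}.$$

For $j\ge\tau$, segment $j$ is the latest revealed segment of run $r$ at time $\tau$ with probability at least $(1-1/e)e^{\tau-j}$. On that event, $\mathcal S_{r,j}(\tau)$ is the set of all revealed segments with $(r,j)$ removed. Taking expectations in (3) gives $f(\tau)\le2D_u$.

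Also $f(\tau)\le Ne^\tau$, and $f(\tau)=0$ for $\tau>J$. Splitting the integral at $-\ln N$ gives
$$\int f(\tau)\,d\tau\le1+2D_u(J+\ln N).$$
Summed over the units, the expected number of surprises is at most $M:=3D(J+\ln N)$.

By Markov's inequality and averaging, there is one order of the segments for which at least half of all transcripts have at most $2M$ surprises. Encode such a transcript by listing its surprises. For each, record the unit, the segment, and the answers of that unit in that segment.

This list determines the transcript. Indeed, process the segments in order. For each unit, either its answers in the current segment are listed, or they are given correctly by the solution for the preceding segments. The arguments needed to evaluate that solution are known from the earlier answers in the run.

There are at most $(UNJ2^\Lambda+1)^{2M}\le2^{4M\Lambda}$ lists. Since $M\Lambda=O(D(T+\Lambda^2))$, the lemma follows. $\square$

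**Proof of the first and third terms of the lower bound in Theorem 6.** Fix $\omega$ as in Lemma 15. Treat the noise of each unit as one more argument, so that every unit becomes a linear threshold unit.

For the third term, suppose that $m+2\le n/100$. Then also $m+2\le N/50$. The hidden states in the last sweep of the $N$ runs have at most $2^{Nm}$ values. Given these, Sauer's lemma allows each output unit at most $(eN/(m+2))^{m+2}$ patterns. Thus
$$\frac{Nn}3\le\frac{Nn}{100}+\frac{Nn}{50}\log(50e),$$
which is false. Hence $m=\Omega(n)$.

For the first term, we may assume $m\le s$ and $T\le s$. Apply Lemma 16 with $U=m+n$ and
$$D=m(k+n+2)+n(m+2)=O(mn).$$
It gives $Nn/3=O(mn(T+\log^2s))$, as required. $\square$

**Proof of Corollary 10.** The argument just given treats the weights of different units as unrelated. It therefore applies to the more general networks. The upper bound is that of Corollary 7. $\square$

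### B.2 The Role of the Initial States

The remaining term and Theorem 5 both follow from the next proposition. Its counting step is the method of types, in the form used in universal coding (Shtarkov, 1987). For threshold functions the same idea goes back to Chow (1961).

**Proposition 17.** *Let $n\ge C_0\log s$, and let $\lambda$ be an integer with $40\le\lambda\le n/2$. Suppose that for every $p\in C_{k,n}(d)$ there is $p_\theta\in\operatorname{RBM}^k_{n,m}$ with the following property. For each $x$ there are a set $G_x$ of at least $(1-2^{-\lambda})2^n$ states and a distribution $\nu_x$ such that*
$$\|\nu_x-p(\cdot|x)\|\le\tfrac14\qquad\text{and}\qquad p_\theta(y|x)\ge p_\theta(G_x|x)\,\nu_x(y)\quad\text{for all }y.\tag{4}$$
*Then $m+1=\Omega(s\lambda/(n\log s))$.*

**Proof.** Put $M=2^{\lambda-2}$. For each row $r$, draw independent uniform *candidates* $u_{r,1},\dots,u_{r,M}\in\{0,1\}^n$ and an independent uniform index $J_r$. Use the target (2) with $Y_r=u_{r,J_r}$. The other candidates are independent of $Y$, and hence of $\theta$, $G_x$, and $\nu_x$. Define
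$$P_{\theta,r}(j)=\frac{p_\theta(u_{r,j}|x_r)}{\sum_{j'}p_\theta(u_{r,j'}|x_r)}.$$
We say that $\theta$ *identifies* row $r$ if $P_{\theta,r}(J_r)\ge1/2$.

We first show that many rows are identified. The points with $\nu_x(y)<p(y|x)/2$ have total mass at most $1/2$ under $p(\cdot|x)$. By (4), at least half of the rows therefore satisfy
$$p_\theta(Y_r|x_r)\ge\frac{p_\theta(G_{x_r}|x_r)}{2\rho}.\tag{5}$$

Condition on $Y$ and take such a row. The probability that one of its other candidates lies outside $G_{x_r}$ is at most $M2^{-\lambda}=1/4$. Those that lie inside have expected total mass at most $M2^{-n}p_\theta(G_{x_r}|x_r)$. Their mass exceeds the right side of (5) with probability at most $2\rho M2^{-n}\le1/4$.

The row is thus identified with probability at least $1/2$. The expected number of identified rows is at least $N/4$. So, with probability at least $1/7$, at least $N/8$ rows are identified.

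We now bound this probability from above. Fix all candidates and a set $\mathcal R$ of $\lceil N/8\rceil$ rows. The product $\prod_{r\in\mathcal R}P_{\theta,r}(j_r)$ is the marginal of a distribution on configurations $(j_r,z_r)_{r\in\mathcal R}$, with $z_r\in\{0,1\}^m$. That distribution is proportional to $\exp\langle\theta,\Sigma\rangle$, where
$$\Sigma=\sum_{r\in\mathcal R}\big(z_rx_r^\top,\ z_ru_{r,j_r}^\top,\ u_{r,j_r},\ z_r\big)\in\{0,\dots,N\}^D,\qquad D=m(k+n+1)+n.$$
Configurations with the same $\Sigma$ have the same probability. For every $\theta$, the probability of a configuration is therefore at most the reciprocal of the number of configurations sharing its $\Sigma$. Summing over all configurations gives
$$\sum_{(j_r)}\ \sup_\theta\prod_{r\in\mathcal R}P_{\theta,r}(j_r)\le(N+1)^D.$$

It follows that at most $2^N(N+1)^D$ index tuples allow some $\theta$ to identify every row of $\mathcal R$. Given the candidates, the indices $J_r$ are independent and uniform. A union bound over $\mathcal R$ yields
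$$\tfrac17\le4^N(N+1)^DM^{-N/8}.$$
Since $\lambda\ge40$, this implies $D\log(N+1)=\Omega(N\lambda)$. Finally, $D\le3(m+1)n$. $\square$

**Proof of the second term of the lower bound in Theorem 6.** Suppose that $\theta$ generates $p$, with sets $G_x$ as in Definition 3. Let $\nu_x$ be the output distribution after $T$ sweeps when the initial state is drawn from $p_\theta(\cdot|x)$ conditioned on $G_x$. It is a mixture of distributions within $1/4$ of $p(\cdot|x)$, which gives the first part of (4). Stationarity gives the second:
$$p_\theta(y|x)=\sum_{y^0}p_\theta(y^0|x)K^T_{\theta,x}(y^0,y)\ge p_\theta(G_x|x)\,\nu_x(y).$$
Thus Proposition 17 applies when $\lambda\ge40$. If $\lambda<40$, then $s$ is bounded, and the claim follows from $m=\Omega(n)$.

The maximum of the three terms is at least a third of their sum. This completes the proof of Theorem 6. $\square$

**Proof of Theorem 5.** Apply Proposition 17 with $G_x=\{0,1\}^n$, $\nu_x=p_\theta(\cdot|x)$, and $\lambda=\lfloor n/2\rfloor$. $\square$
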